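\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\title[Monotone-Follower Games Beyond Convexity and Submodularity]{Monotone-Follower Games Beyond Convexity and Submodularity:\\ A Sharp Cycle Criterion for the Existence of Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

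\begin{document}

\begin{abstract}
We study open-loop Nash equilibria of $N$-player stochastic games in which the strategies are multi-dimensional nondecreasing processes. Dianetti and Ferrari proved existence for strictly convex submodular costs, under coercivity and boundedness conditions. We record the complementarities and substitutions between the controlled coordinates in a signed directed graph. For lower semicontinuous costs satisfying a weaker growth condition, we prove existence in arbitrary filtrations, without any convexity, whenever this graph has no negative cycle. In the submodular case the equilibria with the integrability prescribed by the growth condition form a complete lattice. Negative cycles are allowed in a strongly connected component which belongs to one player with convex costs, or whose controls take values in compact intervals and whose cycles have gain at most one. Conversely, if a component shared by several players contains a negative cycle and a cycle of gain larger than one, then some strictly convex Brownian game with that graph has no equilibrium. We give applications to games with nonlinear drift and to tracking games with indivisible investment.
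\end{abstract}
\maketitle

\section{Introduction}

In a \emph{monotone-follower game}, each of $N$ players steers $d$ quantities which can be raised at any time but never lowered. Player $i$ picks an adapted, nonnegative, nondecreasing, right-continuous process $A^{(i)}$. When the resulting profile is $A=(A^{(i)},A^{(-i)})$, she pays
\[
\cJ^i(A)=\E\bigg[\int_0^T h^i(t,A_t)\,dt+g^i(A_T)+\int_{[0,T]}f^{(i)}_t\,dA^{(i)}_t\bigg],
\]
where the costs $h^i,g^i$ and the prices $f^{(i)}$ are random and nonnegative.

The basic existence result for these games is due to Dianetti and Ferrari \cite[Theorem 2.3]{DF}. It concerns a finite horizon, a common filtration, and prices that are continuous semimartingales. The costs must be strictly convex and submodular in the player's own variable, and have decreasing differences in her own and her opponents' variables. Moreover, there must be constants $\kappa,\kappa',M>0$ such that, for all $i$ and $A$,
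\begin{equation}\label{eq:DF}
\cJ^i(A)\ge\kappa\,\E|A_T^{(i)}|\quad\text{if }\ \E|A_T^{(i)}|\ge\kappa',
\qquad\text{and}\qquad \inf_V\cJ^i(V,A^{(-i)})\le M .
\end{equation}
The conclusion is that the Nash equilibria form a nonempty complete lattice.

We ask how much of this structure is needed. Take the $Nd$ controlled coordinates as the vertices of a directed graph. Draw a positive edge $l\to k$ if raising $l$ may lower the marginal cost of $k$ for its owner, and a negative edge if it may increase that cost. An edge may also carry a \emph{gain}, which bounds the strength of the effect. The sign and the gain of a cycle are the products of those of its edges, and a cycle is \emph{amplifying} if its gain exceeds one. In \cite{DF} all edges are positive. We prove three things.
\begin{enumerate}
\item \emph{Convexity can be dropped.} For costs that are lower semicontinuous in the player's own variable, and under a growth condition weaker than \eqref{eq:DF}, an equilibrium exists if there is no negative cycle. In the submodular case the lattice structure is retained. The players may have different filtrations, the horizon may be infinite, and the prices need only have lower semicontinuous paths.
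\item \emph{Some negative cycles are harmless.} They may occur in a strongly connected component owned by a single player with convex costs. They may also occur in a component without amplifying cycles, if its coordinates range over compact intervals.
\item \emph{No other graph guarantees existence.} If a component shared by several players contains a negative cycle and an amplifying cycle, then some game with that graph has no equilibrium. It can be chosen in a Brownian filtration, with strictly convex costs satisfying \eqref{eq:DF}.
\end{enumerate}
The first two statements are Theorem \ref{thm:main}, which contains \cite[Theorem 2.3]{DF}. The third is Theorem \ref{thm:counter}. Corollary \ref{cor:iff} combines them into necessary and sufficient conditions. Necessity refers to the family of all games with a given graph: an individual game may have an equilibrium for other reasons.

\subsection{Background literature}
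For the single-agent monotone-follower problem see \cite{KS,LZ}, and for open-loop games of irreversible investment see \cite{BP,St}. After \cite{DF}, Dianetti \cite{Di} obtained open-loop equilibria for a class of linear-quadratic games with singular controls. For mean field games with singular controls, Dianetti, Ferrari, Fischer and Nendel \cite{DFFN} construct strong equilibria in a submodular model with geometric dynamics, and treat nonconvex costs in a weak formulation. He, Tan and Zou \cite{HTZ} use the Bank--El Karoui representation, whose monotonicity hypothesis amounts to strict convexity. Carmona, Delarue and Lacker \cite{CDL} obtain strong equilibria of mean field games of timing from the lattice structure of stopping times. We know of no earlier characterization of the interaction graphs that guarantee an equilibrium in monotone-follower games.

Several of our tools are classical. The lattice approach to games is due to Topkis \cite{To}, Vives \cite{Vi}, and Milgrom and Roberts \cite{MR}. In particular, \cite{MR} shows that order semicontinuity and supermodularity yield maximizers on a complete lattice without concavity. The removal of signs by reversing coordinates goes back to Harary \cite{Ha}, and systems of differential equations without negative cycles are decomposed into cascades of monotone systems in \cite{AHS}. Conditions on the gains of cycles are familiar from small-gain theorems \cite{DRW}. Our treatment of non-amplifying components adapts the fixed point argument of Sine \cite{Si} and Soardi \cite{So}. Our counterexample ends with Tsirelson's equation on two points \cite{Ts,Yo}. Equations without strong solutions have appeared in control problems and games before; see \cite{CR,PTZ}.

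\subsection{Our results}
We outline the proofs.

\emph{The existence result.} In \cite{DF}, best replies are obtained by averaging a minimizing sequence, which requires convexity. We instead take the upper limit of a rapidly minimizing sequence. This preserves adaptedness, and submodularity controls its cost. An exchange argument then splits the game along the strongly connected components of the graph, which are solved one after the other. In a component without negative cycles the best replies are increasing for a suitable order. In a component without amplifying cycles the least best reply is nonexpansive in a weighted supremum norm.

\emph{The nonexistence result.} Irreversibility allows a coordinate to store a number until another coordinate has read it. In this way a signal can be made to travel along any walk in the graph. An amplifying cycle lets the signal emerge from arbitrarily small scales near time zero, and a negative cycle lets Brownian coin tosses flip its sign. After infinitely many flips the sign cannot be a function of the Brownian path.

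\emph{Applications.} Once convexity is not required, nonlinear changes of variables become available, and we use them for state equations with nonlinear drift. We also treat quadratic tracking games, which typically violate \eqref{eq:DF} and show that the threshold in our growth condition is optimal.

\subsection{Organization of the paper}
Section \ref{sec:game} contains the model and the existence theorem. Section \ref{sec:counter} proves the converse, and Section \ref{sec:appl} presents the applications. Appendix \ref{app} collects facts on limits of strategies and the two external theorems that we use.

\subsection{Notation}
For a vector $a=(a^k)_{k\in K}$ and $S\subset K$ we write $a^S=(a^k)_{k\in S}$. The unit vectors are $\mathbf e_k$. The symbols $\le$, $\max$ and $\min$ are understood coordinatewise and, for processes, at all times almost surely. Indistinguishable processes are identified. We set $\delta/\infty=0$.

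\section{The Monotone-Follower Game}\label{sec:game}

\subsection{Definition of the game and of its graph}\label{sec:def}
Let $(\Omega,\mathcal F,\PP)$ be a complete probability space and let $T\in(0,\infty]$. If $T<\infty$, put $\TT=[0,T]$ and $\nu=dt+\delta_T$. If $T=\infty$, put $\TT=[0,\infty)$ and $\nu=e^{-\rho t}dt$ for some fixed $\rho>0$. The norm of $L^p(\PP\otimes\nu)$ is denoted by $\|\cdot\|_p$, and ``a.e.'' refers to $\PP\otimes\nu$.

The set of coordinates $K=\{1,\dots,Nd\}$ is partitioned into sets $K_1,\dots,K_N$ of size $d$. Player $i$ \emph{owns} $K_i$, and we write $a^{(i)}=a^{K_i}$ and $a^{(-i)}=a^{K\setminus K_i}$. She observes a filtration $\mathbb F^i$ satisfying the usual conditions. Coordinate $k$ ranges over a closed set $E_k\subset[0,\infty)$ containing $0$, and $E=\prod_kE_k$.

For $k\in K_i$, let $\cA^k$ be the set of $\mathbb F^i$-adapted, nondecreasing, right-continuous, $E_k$-valued processes on $\TT$. We use the convention $A^k_{0-}=0$, so that $dA^k$ has mass $A^k_0$ at zero. Put $\cA^S=\prod_{k\in S}\cA^k$, and let $\cA_p^S$ consist of the elements whose coordinates have finite norm $\|\cdot\|_p$. The strategies of player $i$ are the elements of $\cA^{K_i}$. The profiles are the elements of $\cA=\cA^K$, and $\cA_p=\cA_p^K$.

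The costs are jointly measurable functions
\[
h^i:\Omega\times\TT\times E\to[0,\infty),\qquad g^i:\Omega\times E\to[0,\infty),
\]
which are \emph{lower semicontinuous in $a^{(i)}$}. The prices $f^k$, $k\in K$, are measurable processes with nonnegative lower semicontinuous paths. Omitting the terminal term if $T=\infty$, we set
\[
\cJ^i(A)=\E\bigg[\int_0^Th^i(t,A_t)\,dt+g^i(A_T)+\sum_{k\in K_i}\int_\TT f^k_t\,dA^k_t\bigg]\in[0,\infty].
\]
Player $i$ is called \emph{convex} if the sets $E_k$, $k\in K_i$, are intervals and $h^i,g^i$ are convex in $a^{(i)}$.

Let $v^i(A)=\inf_{V\in\cA^{K_i}}\cJ^i(V,A^{(-i)})$, let $R^i(A)$ be the set of minimizers, and put $R(A)=\prod_iR^i(A)$.

\begin{definition}
A profile $A$ is a \emph{Nash equilibrium} if $A\in R(A)$ and $\cJ^i(A)<\infty$ for all $i$.
\end{definition}

\begin{definition}
An \emph{interaction graph} $\cG$ is a finite directed graph on $K$, without loops but possibly with parallel edges. Every edge $e$ has a \emph{sign} $s_e\in\{-1,1\}$ and a \emph{gain} $\gamma_e\in(0,\infty]$. An edge is \emph{internal} if its endpoints have the same owner, and \emph{external} otherwise. Every internal edge is required to have infinite gain and a reverse edge of the same sign.

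The sign and gain of a directed walk are the products of those of its edges. A \emph{cycle} is a closed directed walk. It is \emph{negative} if its sign is $-1$, and \emph{amplifying} if its gain exceeds $1$. The strongly connected components of $\cG$ are called \emph{classes}.
\end{definition}

The reverse edges reflect the symmetry of the mixed differences of a single cost function. Note that an internal edge always lies within a class, and on an amplifying cycle.

For $k\in K_i$ and $\delta\ge0$, consider the following condition on all the functions $\phi=h^i(\omega,t,\cdot)$ and $\phi=g^i(\omega,\cdot)$:
\begin{equation}\label{eq:M}
\phi(a+u\mathbf e_k)-\phi(a)\le\phi(b+u\mathbf e_k)-\phi(b)
\end{equation}
whenever $u>0$, the four points lie in $E$, and
\begin{equation}\label{eq:Mhyp}
b^k-a^k=\delta,\qquad s_e(b^l-a^l)\le\delta/\gamma_e\quad\text{for every edge }e:l\to k .
\end{equation}

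\begin{definition}
The game \emph{has the signs of $\cG$} if this condition holds with $\delta=0$ for every $k\in K$. It \emph{respects the gains at $k$} if the condition holds at $k$ for every $\delta\ge0$.
\end{definition}

The first property involves neither the gains nor convexity. It says that the increments of $\phi$ in $a^k$ are nonincreasing in $a^l$ if all edges $l\to k$ are positive, nondecreasing if all are negative, and independent of $a^l$ if there is no such edge. Nothing is required if edges of both signs are present. The second property is a form of diagonal dominance; see Remark \ref{rem:smooth}.

\begin{assumption}\label{ass:growth}
There are $p\in[1,\infty)$, $c\ge0$ and a nonnegative matrix $\Lambda=(\lambda_{kl})_{k,l\in K}$ of spectral radius less than one with the following property. For every $i$ and $A\in\cA_p$ one has $v^i(A)<\infty$, and every $V\in\cA^{K_i}$ with $\cJ^i(V,A^{(-i)})\le v^i(A)+1$ satisfies
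\begin{equation}\label{eq:growth}
\|V^k\|_p\le c+\sum_{l\in K}\lambda_{kl}\|A^l\|_p,\qquad k\in K_i .
\end{equation}
\end{assumption}

Condition \eqref{eq:DF} implies this assumption with $p=1$, $\Lambda=0$ and $c=(1+T)\max\{\kappa',(M+1)/\kappa\}$.

\subsection{Existence of Nash equilibria}
Given $\eps\in\{-1,1\}^K$, write $a\preccurlyeq b$ if $\eps_ka^k\le\eps_kb^k$ for all $k$. The corresponding infimum and supremum are denoted by $\wedge$ and $\vee$. The same symbols are used on each $\cA^S$, which is a lattice for this order.

\begin{theorem}\label{thm:main}
Let the game have the signs of $\cG$ and satisfy Assumption \ref{ass:growth}. Suppose that each class $C$ has at least one of the following properties.
\begin{enumerate}
\item[(a)] $C$ contains no negative cycle.
\item[(b)] $C$ contains no amplifying cycle and, for each $k\in C$, the set $E_k$ is a compact interval and the game respects the gains at $k$.
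\item[(c)] $C\subset K_i$ for some convex player $i$.
\end{enumerate}
Then there is a Nash equilibrium in $\cA_p$.

If, moreover, some $\eps\in\{-1,1\}^K$ satisfies $s_e=\eps_l\eps_k$ for all edges $e:l\to k$ of $\cG$, then the Nash equilibria in $\cA_p$ form a complete lattice for $\preccurlyeq$.
\end{theorem}

The signs enter the proof through the following lemma. An edge $l\to k$ \emph{enters} a set $S$ if $k\in S$ and $l\notin S$.

\begin{lemma}\label{lem:exchange}
Let the game have the signs of $\cG$, and let $S\subset K_i$ and $A,B\in\cA$.
\begin{enumerate}
\item Suppose that $s_e=\eps_l\eps_k$ for every edge $e:l\to k$ within $S$, and that $s_e\eps_k(A^l-B^l)\le0$ for every edge $e:l\to k$ entering $S$. Obtain $A'$ and $B'$ from $A$ and $B$ by replacing $A^S$ with $A^S\wedge B^S$ and $B^S$ with $A^S\vee B^S$. Then
\[
\cJ^i(A')+\cJ^i(B')\le\cJ^i(A)+\cJ^i(B).
\]
\item Suppose that $A^l=B^l$ for every edge $l\to k$ entering $S$. Then exchanging $A^S$ and $B^S$ does not change $\cJ^i(A)+\cJ^i(B)$.
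\end{enumerate}
\end{lemma}

\begin{proof}
Both operations preserve $A+B$, hence the sum of the price terms. As all terms are nonnegative, it suffices to prove the corresponding statements for points $a,b\in E$ and for $\phi$ as in \eqref{eq:M}.

(1) The vector $z=a-a'=b'-b$ is supported by $S$ and satisfies $\eps_kz^k\ge0$. If $z^k\ne0$, then $(a')^k=b^k$. Move from $a'$ to $a$, and from $b$ to $b'$, by adding the nonzero coordinates of $z$ one at a time, in the same order. When $z^k$ is about to be added, the two current points $x$ and $y$ satisfy $x-y=a'-b$. Hence $x^k=y^k$, and $s_e\eps_k(x^l-y^l)\le0$ for every edge $e:l\to k$. For $l\in S$ this holds because $s_e\eps_k=\eps_l$, and for $l\notin S$ it is assumed.

Apply \eqref{eq:M} with $\delta=0$ and $u=|z^k|$. Use the pair $(y,x)$ if $\eps_k=1$, and the pair $(x+z^k\mathbf e_k,\,y+z^k\mathbf e_k)$ if $\eps_k=-1$. In both cases
\[
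\phi(y+z^k\mathbf e_k)-\phi(y)\le\phi(x+z^k\mathbf e_k)-\phi(x).
\]
Summation gives $\phi(b')-\phi(b)\le\phi(a)-\phi(a')$.

(2) Let $a',b'$ be the points after the exchange. Move from $a$ to $a'$, and from $b'$ to $b$, one coordinate at a time. The current points agree on $S$ and at the origin of every edge entering $S$. So \eqref{eq:M} applies in both directions, and the increments coincide. Thus $\phi(a')-\phi(a)=\phi(b)-\phi(b')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first choose $\eps$. In a class with property (a), fix a vertex and let $\eps_k$ be the sign of a walk from that vertex to $k$. Two such walks have the same sign, since a common return walk closes both into positive cycles. Therefore $s_e=\eps_l\eps_k$ for all edges $e:l\to k$ within the class. On the remaining classes put $\eps_k=1$.

We use the following observation repeatedly. Let $A,B\in\cA_p$, $V\in R^i(A)$ and $U\in R^i(B)$. If $V$ and $U$ are modified without increasing $\cJ^i(V,A^{(-i)})+\cJ^i(U,B^{(-i)})$, then both remain best replies, because $v^i(A)$ and $v^i(B)$ are finite.

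\medskip\noindent
\textit{(Step 1) $R^i(A)$ is nonempty for every $A\in\cA_p$.}
\smallskip

Let $D(V)=\cJ^i(V,A^{(-i)})-v^i(A)\ge0$, and choose $V_n$ with $D(V_n)\le2^{-n}$, $n\ge1$. By \eqref{eq:growth}, the set $\{D\le1\}$ is norm-bounded.

If player $i$ is convex, Theorem \ref{thm:komlos} gives a subsequence whose Ces\`aro means converge a.e. By convexity and Lemma \ref{lem:limits}, the limit is a best reply.

If she is not convex, all her internal edges lie in classes with property (a). Lemma \ref{lem:exchange}(1) with $S=K_i$ then gives
\[
D(V\vee U)\le D(V\vee U)+D(V\wedge U)\le D(V)+D(U).
\]
Hence $D(V_n\vee\dots\vee V_m)\le2^{1-n}\le1$ for $m\ge n$. By Lemma \ref{lem:limits}, these strategies converge a.e., as $m\to\infty$, to a strategy $W_n$ with $D(W_n)\le2^{1-n}$. The sequence $(W_n)$ is norm-bounded and decreasing for $\preccurlyeq$. By the same lemma, its limit $W$ satisfies $D(W)=0$.

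\medskip\noindent
\textit{(Step 2) Reduction to a single class.}
\smallskip

Enumerate the classes as $C_1,\dots,C_m$, so that no edge leads from a class to an earlier one. Let $R^{C}(A)$ be the projection of $R(A)$ onto $\cA^C$. We claim that, for $A\in\cA_p$:
\begin{enumerate}
\item[(i)] $R^{C_j}(A)$ depends only on the coordinates of $A$ in $C_1\cup\dots\cup C_j$;
\item[(ii)] $R(A)=\prod_jR^{C_j}(A)$.
\end{enumerate}
Indeed, let $S=C_j\cap K_i$. Every edge entering $S$ is external and starts in $C_1\cup\dots\cup C_j$. Let $A,B\in\cA_p$ agree on this union, and let $V\in R^i(A)$ and $U\in R^i(B)$. By Lemma \ref{lem:exchange}(2), applied to $(V,A^{(-i)})$ and $(U,B^{(-i)})$, both strategies remain best replies when $V^S$ and $U^S$ are exchanged. This proves (i), and the case $A=B$ proves (ii).

Now fix $C=C_j$, and fix processes of finite norm for the coordinates in the earlier classes. For $X\in\cA_p^C$, let $\cR(X)=R^C(A)$, where $A$ consists of the fixed processes, of $X$, and of zeros in the later classes. By (i), (ii) and induction on $j$, it suffices to find $X\in\cA_p^C$ with $X\in\cR(X)$.

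The set $\cR(X)$ is nonempty. It is closed under a.e.\ limits, by (ii) and Lemma \ref{lem:limits}. Moreover, for a constant $c'$ independent of $X$,
\begin{equation}\label{eq:growthC}
\|V^k\|_p\le c'+\sum_{l\in C}\lambda_{kl}\|X^l\|_p,\qquad V\in\cR(X),\ k\in C .
\end{equation}
If $C$ has property (c), then $\cR(X)$ does not depend on $X$, and each of its elements is a fixed point. The other two cases are treated below.

\medskip\noindent
\textit{(Step 3) Classes with property (a).}
\smallskip

Lemma \ref{lem:exchange}(1), applied for each player with $S=C\cap K_i$, shows that
\begin{equation}\label{eq:ascending}
X\preccurlyeq Y,\ V\in\cR(X),\ U\in\cR(Y)\quad\Longrightarrow\quad V\wedge U\in\cR(X),\ V\vee U\in\cR(Y).
\end{equation}
In particular, $\cR(X)$ is a norm-bounded sublattice. By Lemma \ref{lem:limits}(3), it contains the supremum and infimum of each of its nonempty subsets. Its least and greatest elements, $\underline\cR(X)$ and $\overline\cR(X)$, are increasing in $X$ by \eqref{eq:ascending}.

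The lattice $\cA^C_p$ need not be complete, so we construct an invariant box. For $Z\in\cA_p^C$, the box $[0,Z]=\{X\in\cA^C:X\le Z\}$ has a least element $Z_-$ and a greatest element $Z_+$ for $\preccurlyeq$. Define
\[
\Psi(Z)^k=\begin{cases}\overline\cR(Z_+)^k&\text{if }\eps_k=1,\\ \underline\cR(Z_-)^k&\text{if }\eps_k=-1.\end{cases}
\]
Then $\Psi(Z)^k$ is the largest of the processes $V^k$ with $V\in\cR(X)$ and $X\in[0,Z]$. So $\Psi$ is increasing for the usual order $\le$. By \eqref{eq:growthC},
\[
\|\Psi(Z)^k\|_p\le c'+\sum_{l\in C}\lambda_{kl}\|Z^l\|_p .
\]

The set $\mathcal Z=\{Z\in\cA_p^C:Z\le\Psi(Z)\}$ contains $0$ and is closed under $\max$. It is also norm-bounded. Indeed, the submatrix $\Lambda_C=(\lambda_{kl})_{k,l\in C}$ has spectral radius less than one, so the vector of norms of any $Z\in\mathcal Z$ is at most $c'\sum_{n\ge0}\Lambda_C^n\mathbf 1$. By Lemma \ref{lem:limits}(3), $\mathcal Z$ has a supremum $\bar Z\in\cA_p^C$ for $\le$. Since $\Psi(\bar Z)$ is an upper bound of $\mathcal Z$, we have $\bar Z\le\Psi(\bar Z)$. Then $\Psi(\bar Z)\in\mathcal Z$, and therefore $\Psi(\bar Z)=\bar Z$.

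It follows that $\cR(X)\subset[0,\bar Z]$ for all $X\in[0,\bar Z]$. Every fixed point of $\cR$ belongs to $\mathcal Z$, and hence to this box. The box is a complete lattice for $\preccurlyeq$, by Lemma \ref{lem:limits}(3). By \eqref{eq:ascending} and Theorem \ref{thm:zhou}, the fixed points of $\cR$ form a nonempty complete lattice.

\medskip\noindent
\textit{(Step 4) Classes with property (b).}
\smallskip

Every edge within $C$ lies on a cycle, so its gain is finite. In particular, no internal edge ends in $C$. Let $w_k$ be the largest gain of a walk within $C$ ending at $k$, where the empty walk has gain one. The maximum exists, since deleting a cycle from a walk does not decrease its gain. Then $w_k\ge1$, and
\begin{equation}\label{eq:weights}
\gamma_ew_l\le w_k\qquad\text{for every edge }e:l\to k\text{ within }C .
\end{equation}

Let $\delta\ge0$ and $-\delta w\le X-Y\le\delta w$. Let $V\in\cR(X)$ and $U\in\cR(Y)$, and complete them to best replies on all of $K$. Fix $k\in C\cap K_i$ and put $u=(U^k-V^k-\delta w_k)^+$. The processes
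\[
V^k+u=\max\{V^k,U^k-\delta w_k\},\qquad U^k-u=\min\{U^k,V^k+\delta w_k\}
\]
belong to $\cA^k$, and their sum is $V^k+U^k$.

Consider a point $(\omega,t)$ at which $u>0$. Let $a$ be the position when player $i$ uses $V^{(i)}$ against the profile built from $X$. Let $b+u\mathbf e_k$ be the position when she uses $U^{(i)}$ against the profile built from $Y$. Then $b^k-a^k=\delta w_k$. An edge $e:l\to k$ starts either in an earlier class, where $b^l=a^l$, or in $C\setminus K_i$, where $|b^l-a^l|\le\delta w_l\le\delta w_k/\gamma_e$ by \eqref{eq:weights}. Hence \eqref{eq:M} applies and gives
\[
\phi(a+u\mathbf e_k)+\phi(b)\le\phi(a)+\phi(b+u\mathbf e_k).
\]
So the replacement of $V^k,U^k$ by $V^k+u,U^k-u$ preserves both best replies. Doing this successively for all $k\in C$, we obtain
\[
\min\{U,V+\delta w\}\in\cR(Y).
\]
With $\delta=0$ and Lemma \ref{lem:limits}(3), this shows that $\cR(X)$ has a least element $\Phi(X)$ for $\le$. With general $\delta$, and by symmetry, it shows that
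\begin{equation}\label{eq:nonexp}
-\delta w\le X-Y\le\delta w\quad\Longrightarrow\quad-\delta w\le\Phi(X)-\Phi(Y)\le\delta w .
\end{equation}

We conclude by the argument of \cite{Si,So}. Since the sets $E_k$ are compact, $(\cA^C,\le)$ is a complete lattice. The intersection of a chain of nonempty order intervals is therefore a nonempty order interval. By Zorn's lemma there is a minimal nonempty order interval $\mathcal I=[P,Q]$ with $\Phi(\mathcal I)\subset\mathcal I$. The interval $[\inf\Phi(\mathcal I),\sup\Phi(\mathcal I)]$ is contained in $\mathcal I$ and is invariant, so
\[
P=\inf\Phi(\mathcal I),\qquad Q=\sup\Phi(\mathcal I).
\]
Let $\delta<\infty$ be the least number with $Q-P\le2\delta w$, and put
\[
\mathcal I'=\{X\in\mathcal I:\ Q-\delta w\le X\le P+\delta w\}.
\]
This is an order interval of $\cA^C$, and it contains $(P+Q)/2$. If $X\in\mathcal I'$, then \eqref{eq:nonexp} applies to $X$ and every $Y\in\mathcal I$. Taking the supremum and the infimum over $Y$ gives $Q-\delta w\le\Phi(X)\le P+\delta w$. Thus $\mathcal I'$ is invariant, and $\mathcal I'=\mathcal I$ by minimality. Then $P\in\mathcal I'$, so $Q-P\le\delta w$, which forces $\delta=0$. Hence $P=Q$ and $P=\Phi(P)\in\cR(P)$. This completes the proof of existence.

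\medskip\noindent
\textit{(Step 5) The lattice property.}
\smallskip

Suppose that a given $\eps$ satisfies $s_e=\eps_l\eps_k$ for all edges. Lemma \ref{lem:exchange}(1) with $S=K_i$ gives \eqref{eq:ascending} for the full correspondence $R$. Step 3 did not use strong connectedness, so it applies with $C=K$ and $\cR=R$. The fixed points of $R$ in $\cA_p$ are exactly the Nash equilibria in $\cA_p$.
\end{proof}

\subsection{Some remarks}

\begin{remark}[Comparison with \cite{DF}]
The conditions of decreasing differences and submodularity in \cite[Assumption 2.2]{DF} imply that the game has the signs of the complete graph with positive edges. Under \eqref{eq:DF}, Assumption \ref{ass:growth} holds with $p=1$, and every Nash equilibrium lies in $\cA_1$. Theorem \ref{thm:main} with $\eps\equiv1$ therefore gives the full conclusion of \cite[Theorem 2.3]{DF}, without convexity and without the semimartingale property of the prices. For $d=1$, decreasing differences is then the only structural condition left.
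\end{remark}

\begin{remark}[Constraints]
The choices $E_k=[0,\bar a]$, $E_k=\{0,1,2,\dots\}$ and $E_k=\{0,1\}$ describe finite fuel, indivisible investment and timing decisions. They can be combined freely in classes with property (a).
\end{remark}

\begin{remark}[Smooth costs]\label{rem:smooth}
Let $E$ be a product of intervals and let $\phi$ be of class $C^2$. Suppose that, at every point where $\partial_{kl}\phi\ne0$ and $l\ne k$, there is an edge $e(l):l\to k$ with the sign of $-\partial_{kl}\phi$. Suppose also that
\[
\sum_{l\ne k,\ \partial_{kl}\phi\ne0}\frac{|\partial_{kl}\phi|}{\gamma_{e(l)}}\le\partial_{kk}\phi .
\]
Under \eqref{eq:Mhyp}, the derivative of $\partial_k\phi$ in the direction $b-a$ is then nonnegative, so \eqref{eq:M} holds. In particular, for $d=1$, compact intervals $E_i$ and finite values $v^i$, an equilibrium exists whenever
\begin{equation}\label{eq:dominance}
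\sum_{j\ne i}|\partial_{ij}\phi|\le\partial_{ii}\phi\qquad\text{for }\phi=h^i,g^i\text{ and all }i,
\end{equation}
whatever the signs of the mixed derivatives. Equality is allowed in \eqref{eq:dominance}.
\end{remark}

\section{Nonexistence of Nash Equilibria}\label{sec:counter}

\subsection{A counterexample for each remaining graph}
In this subsection $T=1$, and all players observe the augmented filtration $(\mathcal F_t)$ of a standard Brownian motion $W$. The sets $E_k$ are either all equal to $[0,\infty)$ or all equal to $[0,1]$.

\begin{theorem}\label{thm:counter}
Suppose that a class $C$ of $\cG$ contains a negative cycle and an amplifying cycle. Then there is a game with zero prices, and with adapted costs that are smooth in $a$, which has the signs of $\cG$, satisfies \eqref{eq:DF}, and has no Nash equilibrium.

If $C$ is not owned by a single player, the game can be chosen to respect the gains at every coordinate, with $h^i$ and $g^i$ strictly convex and quadratic in $a^{(i)}$.
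\end{theorem}

\begin{proof}
We say that $C$ is \emph{shared} if it is not owned by a single player.

\medskip\noindent
\textit{(Step 1) A random walk through the graph.}
\smallskip

Fix an edge within $C$, external if $C$ is shared, and let $k_0$ be its origin. Take a cycle which starts with this edge and meets both the given cycles. Insert the amplifying cycle a large number of times, and insert the negative cycle once or not at all. We obtain two cycles $\pi^{1}$ and $\pi^{-1}$ from $k_0$ to $k_0$, both starting with the fixed edge, such that $\pi^\eta$ has sign $\eta$ and gain larger than $6$.

Let $\pi^\eta$ have $r$ edges, with signs $s_1,\dots,s_r$ and gains $\gamma_1,\dots,\gamma_r$. We suppress the dependence of these quantities on $\eta$. Choose $\beta_j\in(0,\gamma_j)$ with $\beta_1\cdots\beta_r=6$. Then choose $\alpha_1,\dots,\alpha_r\in(0,1)$ successively, so small that
\begin{equation}\label{eq:alpha}
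\beta_j\le(1-\alpha_j)\gamma_j\quad(j\ge1),\qquad(1-\alpha_j)(\beta_j^2+\alpha_{j-1})>\beta_j^2\quad(j\ge2).
\end{equation}

For $n\ge1$, let $\eta_n$ be the sign of $W_{2^{-n}}-W_{2^{-n-1}}$. Call $[2^{-n},2^{-n+1})$ the \emph{$n$-th round}. Split it into half-open intervals of equal length, called \emph{stages}, one for each edge of $\pi^{\eta_n}$ and in the same order. This subdivision is known at the beginning of the round.

For a stage $I$, let $I^-$ and $I^+$ be the preceding and the following stage. The \emph{final} stage, which ends at time $1$, has $I^+=\emptyset$. Let $k(I)$ be the endpoint of the edge of $I$. The origin of that edge is $k(I^-)\ne k(I)$.

If $I$ is the $j$-th stage of round $n$, let $m_I$ be its midpoint and put
\[
s_I=s_j,\qquad\alpha_I=\alpha_j,\qquad\delta_I=c_1\,2^{-n}\beta_1\cdots\beta_j/6 ,
\]
except that $\alpha_I=0$ on the final stage. The constant $c_1>0$ is so small that $\delta_I\le|I|/4$ for all stages. The ratio $\delta_I/\delta_{I^-}$ equals $\beta_1/3$ if $j=1$, and $\beta_j$ if $j\ge2$.

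\medskip\noindent
\textit{(Step 2) The costs.}
\smallskip

Fix smooth nondecreasing functions $F,G:\R\to\R$ such that
\begin{gather*}
F=-1\text{ on }(-\infty,-1],\qquad F=1\text{ on }[0,\infty),\qquad F'\le3,\\
G(x)=x\text{ on }[-1,1],\qquad|G|\le2,\qquad G'\le1 .
\end{gather*}
On the first stage of a round let $F_I=F$. On the other stages let $F_I=G$ if the edge is external, and $F_I(x)=x$ if it is internal. Put
\[
\Theta_I(y)=m_I+s_I\,\delta_I\,F_I\Big(\frac{y-m_{I^-}}{\delta_{I^-}}\Big).
\]
On the $j$-th stage of a round we have $0\le s_I\Theta_I'\le\beta_j$.

At a time $t\in I$, with $k=k(I)$ and $l=k(I^-)$, the coordinates are charged as follows:
\[
\begin{array}{ll}
(a^k-\Theta_I(a^l))^2-\alpha_I(a^k)^2&\text{for the coordinate }k,\\[3pt]
\alpha_{I^-}\dfrac{|I^-|}{|I|}\,(a^l)^2&\text{for the coordinate }l,\\[8pt]
(a^q-t)^2&\text{for every other coordinate }q.
\end{array}
\]
At $t=0$ the last formula is used for all coordinates. Let $h^i$ be a constant $c_0$ plus the sum of the charges of the coordinates in $K_i$. Let $g^i(a)=\sum_{q\in K_i}(a^q-1)^2$.

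If $F_I$ is $F$ or $G$, then $\Theta_I$ takes values in $[0,1]$. If $F_I$ is the identity, then $k$ and $l$ have the same owner and $|I^-|=|I|$. Their two charges then add up to a quadratic polynomial with bounded coefficients and leading part
\[
(1-\alpha_I)(a^k)^2-2s_j\beta_ja^ka^l+(\beta_j^2+\alpha_{j-1})(a^l)^2,
\]
which is positive definite by \eqref{eq:alpha}. Only finitely many leading parts occur. We can therefore choose $c_0$ so that $h^i\ge0$. If $C$ is shared, the first edge of each round is external, so $h^i$ is a strictly convex quadratic polynomial in $a^{(i)}$. The cost of the zero strategy is bounded uniformly in the opponents' strategies, and $g^i$ grows quadratically. Hence \eqref{eq:DF} holds.

We check \eqref{eq:M} on the stage $I$. The marginal cost of $k$ for its owner is $2(1-\alpha_I)a^k-2\Theta_I(a^l)$. Under \eqref{eq:Mhyp},
\[
\Theta_I(b^l)-\Theta_I(a^l)\le\beta_j\delta/\gamma_j\le(1-\alpha_I)\delta ,
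\]
so \eqref{eq:M} holds at $k$ for all $\delta\ge0$. The marginal cost of $l$ involves another coordinate only if the edge is internal. In that case its derivative in $a^k$ is $-2\Theta_I'(a^l)$, as the reverse edge permits. This gives \eqref{eq:M} at $l$ for $\delta=0$. If $C$ is shared, it gives \eqref{eq:M} for all $\delta\ge0$, because the cost is convex in $a^l$ and the reverse edge has infinite gain. All remaining terms are convex functions of a single coordinate. Thus the game has the signs of $\cG$, and it respects all gains if $C$ is shared.

\medskip\noindent
\textit{(Step 3) An equilibrium transmits the signal exactly.}
\smallskip

Suppose that $A$ is a Nash equilibrium. We first show that, almost surely,
\begin{equation}\label{eq:hold}
A^{k(I^-)}\text{ is constant on every stage }I\text{ whose edge is external.}
\end{equation}
Fix a coordinate $l$. On every such stage with $k(I^-)=l$, replace $A^l$ by its value at the beginning of the stage. The result is admissible and has the same terminal value. On these stages, the running cost of the owner of $l$ depends on $a^l$ only through a positive multiple of $(a^l)^2$. The replacement would therefore strictly lower her cost if it changed $A^l$ with positive probability. This proves \eqref{eq:hold}.

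Next, regroup the charges along any profile $B$. All sums converge absolutely, because each path is bounded. The pathwise cost of player $i$ equals $c_0$ plus the following terms:
\begin{enumerate}
\item[(T1)] $\int_I(B^{k(I)}_t-\Theta_I(B_t^{k(I^-)}))^2\,dt$, for each stage with $k(I)\in K_i$;
\item[(T2)] $\alpha_I|I|\Big(\frac1{|I^+|}\int_{I^+}(B^{k(I)}_t)^2dt-\frac1{|I|}\int_I(B^{k(I)}_t)^2dt\Big)$, for each such stage other than the final one;
\item[(T3)] the integrals of her charges $(B^q_t-t)^2$, and $g^i(B_1)$.
\end{enumerate}
All these terms are nonnegative. For (T2) this is because $B$ is nonnegative and nondecreasing, and that term vanishes only if $B^{k(I)}$ is constant on $I\cup I^+$.

We claim that $v^i(A)=c_0$. Fix $n$ and define a strategy $V$ of player $i$ as follows. Go chronologically through the stages in $[2^{-n},1)$. Whenever $k(I)\in K_i$, set $V^{k(I)}=\Theta_I(y)$ on $I\cup I^+$, where $y$ is the value of the coordinate $k(I^-)$ of $(V,A^{(-i)})$ at the beginning of $I$. At all other times set $V^q_t=t$. There is no conflict, since $k(I^+)\ne k(I)$.

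Each assigned value satisfies $|\Theta_I(y)-m_I|\le2\delta_I$. This is clear if $F_I$ is $F$ or $G$. If $F_I$ is the identity, it is inherited from the preceding stage of the same round. Hence the value lies in the closure of $I$, and $V$ is nondecreasing with values in $[0,1]$. It is also adapted and right-continuous.

For $B=(V,A^{(-i)})$ the terms (T3) vanish. By \eqref{eq:hold}, so do (T1) and (T2) for all stages after the first stage of round $n$. Each remaining term is at most a constant times $|I|$. Thus $\cJ^i(V,A^{(-i)})\le c_0+O(2^{-n})$, which proves the claim.

Consequently $\cJ^i(A)=c_0$ for every $i$, and all the terms vanish almost surely for $B=A$. For every stage other than the final one, $A^{k(I)}$ therefore has a constant value $m_I+\delta_Ix_I$ on $I\cup I^+$, and
\[
x_I=s_IF_I(x_{I^-}).
\]
For $n\ge2$, let $x_n$ be the value of $x_I$ on the last stage of round $n$. The function $F$ takes values in $[-1,1]$, where $G$ is the identity, and the signs in round $n$ have product $\eta_n$. Hence
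\begin{equation}\label{eq:recursion}
x_n=\eta_nF(x_{n+1}),\qquad n\ge2 .
\end{equation}

\medskip\noindent
\textit{(Step 4) The contradiction.}
\smallskip

The variable $x_{n+1}$ is determined by $A^{k_0}_{2^{-n}}$ and $\eta_{n+1}$. By \eqref{eq:recursion}, $x_n$ is then $\mathcal F_{2^{-n}}$-measurable for every $n\ge2$. In particular $x_{n+1}$ is independent of $\eta_n$, so $x_n$ has a symmetric law on $[-1,1]$. If $|x_n|<1$, then $-1<x_{n+1}<0$. Therefore
\[
\PP(|x_n|<1)\le\tfrac12\,\PP(|x_{n+1}|<1).
\]
Iteration shows that $|x_n|=1$ almost surely for all $n\ge2$. So \eqref{eq:recursion} becomes Tsirelson's equation $x_n=\eta_nx_{n+1}$, and $x_2=\eta_2\cdots\eta_{n-1}x_n$.

Let $\mathcal H_n=\sigma(W_t-W_{2^{-n}}:2^{-n}\le t\le1)$. The signs $\eta_2,\dots,\eta_{n-1}$ are $\mathcal H_n$-measurable, while $x_n$ is centered and independent of $\mathcal H_n$. Hence $\E[x_2\mid\mathcal H_n]=0$. The $\sigma$-fields $\mathcal H_n$ increase to $\mathcal F_1$, up to null sets. Martingale convergence gives $x_2=0$, which contradicts $|x_2|=1$.
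\end{proof}

\begin{remark}
Put $L_t=(t,W_t,t\eta_n,t\eta_{n+1})$ on round $n$, and $L_0=0$. This process is c\`adl\`ag and generates the Brownian filtration, and the running costs above are Borel functions of $(L_t,a)$. For a shared class and $E_k=[0,\infty)$, the game thus satisfies every hypothesis of \cite[Theorem 2.3]{DF} except those on the signs of the mixed differences.
\end{remark}

\subsection{The graphs that guarantee an equilibrium}

\begin{corollary}\label{cor:iff}
Fix an interaction graph $\cG$. Consider all games of Subsection \ref{sec:def} that have the signs of $\cG$ and satisfy Assumption \ref{ass:growth}.
\begin{enumerate}
\item All of them have a Nash equilibrium if and only if $\cG$ has no negative cycle.
\item All those with convex players have a Nash equilibrium if and only if every class containing a negative cycle is owned by a single player.
\item All those with convex players and compact sets $E_k$ which respect all gains have a Nash equilibrium if and only if every class containing both a negative and an amplifying cycle is owned by a single player.
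\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{thm:main}. Necessity in (3) follows from Theorem \ref{thm:counter}. For (1) and (2), first replace all gains by $\infty$. This does not affect the sign condition and makes every cycle amplifying, so Theorem \ref{thm:counter} applies again.
\end{proof}

\begin{remark}
Let $d=1$ and $\zeta>0$. By the construction in Theorem \ref{thm:counter}, a strictly convex Brownian game satisfying \eqref{eq:DF} can fail to have an equilibrium in each of the following situations.
\begin{enumerate}
\item There are two players. One regards the controls as complements and the other regards them as substitutes.
\item There are three players, and all controls are pairwise substitutes.
\item Condition \eqref{eq:dominance} holds with $(1+\zeta)\partial_{ii}\phi$ on the right. Take a negative cycle whose edges have gain $1+\zeta$.
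\item There are two players, and $\partial_{12}h^i\le\zeta\,\partial_{ii}h^i$ for $i=1,2$. Take positive edges of gain $2$ in both directions, and one negative edge of gain $\zeta$.
\end{enumerate}
By (3), the constant in \eqref{eq:dominance} is optimal. By (4), the sign hypothesis of \cite[Theorem 2.3]{DF} cannot be relaxed by any fixed tolerance.
\end{remark}

\section{Applications and Examples}\label{sec:appl}

Throughout this section $T<\infty$ and $d=1$, so coordinates are identified with players.

\subsection{Stochastic differential games with nonlinear drift}
The differential games of \cite[Section 5.1]{DF} have linear dynamics, which preserve convexity. Theorem \ref{thm:main} allows a nonlinear drift.

Let $Z^i$ be a continuous $\mathbb F^i$-adapted process with $\E\sup_t|Z_t^i|<\infty$, for instance $x^i+\sigma^iW^i$. Let $b^i\in C^1(\R)$ have a bounded derivative and be bounded above on $[0,\infty)$. Player $i$ chooses $\xi^i\in\cA^i$, with $E_i=[0,\infty)$. Her state and cost are
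\[
X^i_t=Z^i_t+\int_0^tb^i(X_s^i)\,ds+\xi^i_t,\qquad\E\bigg[\int_0^Th^i(t,X_t)\,dt+g^i(X_T)+\xi_T^i\bigg].
\]
Here $h^i$ and $g^i$ are as in Subsection \ref{sec:def}, with $\R^N$ in place of $E$.

\begin{theorem}
Suppose that $h^i$ and $g^i$ have, on $\R^N$, the signs of a graph without negative cycles. Suppose also that, for each $i$, the cost of $\xi^i=0$ is at most a constant $M$ whatever the other players do. Then the game has an open-loop Nash equilibrium.
\end{theorem}

\begin{proof}
Fix a player and omit her index. For $y\in\R$, let $\varphi_t(y)$ solve $\varphi_t=y+Z_t+\int_0^tb(\varphi_s)\,ds$, and put $\psi_t(y)=\varphi_t(y)-Z_t$. For each $\omega$, the function $\psi$ is of class $C^1$ in $(t,y)$, with
\[
\partial_t\psi=b(\varphi),\qquad H^{-1}\le\partial_y\psi\le H,\qquad H=e^{T\sup|b'|}.
\]
Its inverse in $y$ is therefore of class $C^1$ as well.

Let $A$ be right-continuous and of finite variation, with $A_{0-}=0$. By the chain rule, $X_t=\varphi_t(A_t)$ solves the state equation with
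\[
d\xi_t=\Big(\int_0^1\partial_y\psi_t(A_{t-}+u\Delta A_t)\,du\Big)\,dA_t .
\]
So $\xi$ is admissible if $A$ is. Conversely, if $\xi$ is admissible, then $A_t=\psi_t^{-1}(X_t-Z_t)$ is adapted and of finite variation, and the same formula shows that it is admissible. Thus $A\mapsto\xi$ is a bijection of the strategy set, and $A_T\le H\xi_T$.

In terms of $A$, the cost of control is
\[
\xi_T=\varphi_T(A_T)-\varphi_T(0)+\int_0^T\big(b(\varphi_t(0))-b(\varphi_t(A_t))\big)\,dt .
\]
The terminal part is nonnegative. Since $\varphi_t(a)\ge\varphi_t(0)$ for $a\ge0$, the integrand is bounded below by $-\Gamma$, where $\Gamma$ is a constant multiple of $1+\sup_t|\varphi_t(0)|$. This variable is integrable by Gronwall's lemma, so adding it to the running cost does not affect the equilibria.

We obtain a monotone-follower game in $A$ with zero prices and nonnegative costs. Increasing changes of the individual coordinates preserve the sign condition, and so does the addition of functions of a single coordinate. A strategy whose cost is within $1$ of the optimum satisfies $\E\xi_T\le M+1$, hence $\E A_T\le H(M+1)$. So Assumption \ref{ass:growth} holds with $p=1$ and $\Lambda=0$, and Theorem \ref{thm:main} applies.
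\end{proof}

\subsection{Tracking games with indivisible investment}
Suppose that the players share a filtration, that the prices are bounded, and that each $E_i$ contains the nonnegative integers. Let
\[
h^i(t,a)=\Big(a^i-L^i_t-\sum_{j}\theta_{ij}a^j\Big)^2+\chi^i(a^i),\qquad g^i(a)=h^i(T,a).
\]
Here $\|L^i\|_2<\infty$, the function $\chi^i\ge0$ is bounded and lower semicontinuous, and $\theta$ is a nonnegative matrix with zero diagonal. The second condition in \eqref{eq:DF} fails as soon as $f^i\equiv1$ and $\theta_{ij}>0$ for some $j$, because $x+(x-y)^2\ge y-1/4$.

\begin{theorem}
If $\theta$ has spectral radius less than one, the Nash equilibria in $\cA_2$ form a nonempty complete lattice. If its spectral radius is at least one, there is no Nash equilibrium for $E_i=[0,\infty)$, $L^i\equiv1$, $\chi^i\equiv0$ and $f^i\equiv0$.
\end{theorem}

\begin{proof}
The game has the signs of the complete graph with positive edges. Let $A\in\cA_2$ and $\Sigma=1+\sum_j\|A^j\|_2$. The integer part of $\sum_j\theta_{ij}A^j$ is admissible for player $i$, and it shows that $v^i(A)\le c_2\Sigma$ for a constant $c_2$. Every $V$ with cost at most $v^i(A)+1$ therefore satisfies
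\[
\|V\|_2\le\|L^i\|_2+\sum_j\theta_{ij}\|A^j\|_2+(c_2\Sigma+1)^{1/2}.
\]
For any $\zeta>0$, the last term is at most $\zeta\Sigma$ plus a constant. So \eqref{eq:growth} holds with $\lambda_{ij}=\theta_{ij}+\zeta$. If $\theta$ has spectral radius less than one, so does $\Lambda$ for small $\zeta$, and Theorem \ref{thm:main} gives the first claim.

In the second case, the strategy $1+\sum_j\theta_{ij}A^j$ has zero cost. An equilibrium would thus satisfy $A_T=\mathbf 1+\theta A_T$. By the Perron--Frobenius theorem there is a nonzero row vector $u\ge0$ with $u\theta\ge u$. Then $uA_T\ge u\mathbf 1+uA_T$, which is impossible.
\end{proof}

In the second case \eqref{eq:growth} holds with $p=2$ and $\Lambda=\theta$. Hence spectral radius one cannot be allowed in Assumption \ref{ass:growth}.

\appendix
\section{Limits of Strategies and Fixed Points}\label{app}

\begin{lemma}\label{lem:limits}
Let $S\subset K$, $p\in[1,\infty)$ and $\eps\in\{-1,1\}^K$.
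\begin{enumerate}
\item If a norm-bounded sequence in $\cA^S_p$ converges a.e., its limit has a version in $\cA_p^S$. This applies in particular to norm-bounded sequences that are monotone for $\preccurlyeq$.
\item If $V_n\to V$ a.e.\ in $\cA^{K_i}$, then $\cJ^i(V,A^{(-i)})\le\liminf_n\cJ^i(V_n,A^{(-i)})$ for every $A\in\cA$.
\item Let $\mathcal S\subset\cA_p^S$ be nonempty, norm-bounded and closed under $\vee$. Then it has a supremum in $\cA_p^S$, which is the a.e.\ limit of an increasing sequence in $\mathcal S$. The analogous statement holds for $\wedge$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The pointwise upper limit of the sequence is adapted and nondecreasing. It has finite norm by Fatou's lemma. Since $\nu$ charges $\{s\in\TT:s\ge t\}$ for every $t\in\TT$, it is almost surely finite at all times. Its coordinates take values in the closed sets $E_k$. Replace it by its right limit at all $t<T$. This changes each path at countably many times before $T$, and gives an admissible process because the filtrations satisfy the usual conditions.

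(2) For the terms involving $h^i$ and $g^i$, use lower semicontinuity and Fatou's lemma. For almost every $\omega$, the paths converge on a dense subset of $\TT$, which contains $T$ if $T<\infty$. Hence $dV_n^k\to dV^k$ vaguely on $\TT$. The path $f^k$ is an increasing limit of nonnegative continuous functions with compact support in $\TT$, so $\int f^kdV^k\le\liminf_n\int f^kdV_n^k$. Another application of Fatou's lemma gives the claim.

(3) Put $\ell(V)=\sum_{k\in S}\eps_k\,\E\int\arctan V^k\,d\nu$. Choose an increasing sequence $V_n\in\mathcal S$ with $\ell(V_n)\to\sup_{\mathcal S}\ell$, and let $V$ be its limit. For $U\in\mathcal S$, bounded convergence gives
\[
\ell(V\vee U)=\lim_n\ell(V_n\vee U)\le\ell(V).
\]
Thus $U\preccurlyeq V$ a.e., and then at all times by right-continuity. Every upper bound of $\mathcal S$ dominates all the $V_n$, and hence $V$. For infima, replace $\eps$ by $-\eps$.
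\end{proof}

\begin{theorem}[Koml\'os \cite{Ko}]\label{thm:komlos}
A sequence bounded in $L^1$ of a finite measure has a subsequence whose Ces\`aro means converge almost everywhere.
\end{theorem}

\begin{theorem}[Zhou {\cite[Theorem 1]{Zh}}]\label{thm:zhou}
Let $\mathcal X$ be a nonempty complete lattice and let $\cR$ be a correspondence from $\mathcal X$ to itself. Suppose that each $\cR(X)$ is nonempty and contains the supremum and infimum in $\mathcal X$ of each of its nonempty subsets. If \eqref{eq:ascending} holds, then $\{X:X\in\cR(X)\}$ is a nonempty complete lattice for the induced order.
\end{theorem}

\end{document}
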